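# Roughness or noise? Minimax estimation of the fractal index, and optimal detection of noise, in Gaussian time series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the fractal index of a Gaussian process can be recovered from noisy high-frequency data when neither the variogram nor the autocorrelation of the noise follows a parametric model. The minimax rate is found exactly, for every noise level, and is attained by an explicit estimator with a data-driven bandwidth. The rates known for fractional Brownian motion hold if and only if the variogram is regular enough, also away from the origin, and the noise correlations decay fast enough. We identify both thresholds. Summable noise correlations do not suffice, and the required decay increases with the roughness of the signal. We also find the smallest noise variance that any test can detect, and construct a test that detects it.

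## 1 Introduction

The roughness of a time series is commonly measured by its fractal index $\alpha\in(-1/2,1/2)$, defined through the variogram at short lags:
$$\gamma(h)=c\,h^{2\alpha+1}\big(1+O(h^\beta)\big),\qquad h\downarrow0. \tag{1.1}$$
The index is used to describe surfaces (Constantine and Hall, 1994), turbulent flows (Corcuera et al., 2013) and financial volatility (Gatheral et al., 2018). Gneiting et al. (2012) review its estimation. Bennedsen (2016) stresses that measurement noise makes data look rough, and proposes a noise-robust estimator and a test for noise. He leaves open how fast such an estimator can converge and how its tuning parameter should be chosen from the data. Behind these questions lies a basic one: in the semiparametric model (1.1), how well can roughness be told from noise?

Two special cases are understood. Without noise, Lang and Roueff (2001) show that no estimator beats $n^{-\min(\beta,1/2)}$. They attain this rate under further regularity conditions on the remainder in (1.1). Conditions of this kind, on derivatives of $\gamma$ away from zero, are used throughout the literature (Istas and Lang, 1997; Kent and Wood, 1997; Bennedsen, 2016; Azaïs et al., 2018). For an exact fractional Brownian motion (fBm) in white noise, the optimal rate is $n^{-1/(4\alpha+4)}$ (Gloter and Hoffmann, 2007; Szymanski, 2022). Chen et al. (2022) allow stochastic volatility together with independent noise, and prove consistency.

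Our main contribution is the minimax rate in the general case. Suppose that the remainder in (1.1) has $r\ge0$ derivatives, where $r=0$ means that only (1.1) is assumed. Let the noise have variance $\tau^2$, possibly depending on $n$, and autocorrelations of order $m^{-\theta}$ at lag $m$, with $\theta>1$. Put $H=\alpha+1/2$ and
$$\rho=\min\Big\{\frac12,\ \frac{\beta}{1+2(2H+\beta-r)_+}\Big\}. \tag{1.2}$$
We prove that the minimax rate is $v_n=\ell_n^{\,\rho}$, where
$$\ell_n=\max\Big\{\frac1n,\ \Big(\frac{\tau^2}{n}\Big)^{\frac1{2H+\rho+1/2}},\ \Big(\frac{\tau^2}{n^\theta}\Big)^{\frac1{2H+\rho+\theta}}\Big\}. \tag{1.3}$$
The two known rates are special cases. Formula (1.3) also shows where they stop being true.

- The rate $n^{-1/(4\alpha+4)}$ requires $\theta\ge1+1/(4H)$, even when the signal is an exact fBm. For $H=0.1$, a typical value in volatility studies, this means $\theta\ge3.5$.
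- The usual derivative conditions are needed by every estimator. The rates of fBm require $r\ge2\alpha+3/2$, with or without noise.
- Under assumptions (A1)–(A4) of Bennedsen (2016), no estimator is $\sqrt n$-consistent for all processes with $\alpha>1/4$. Higher-order differences cannot remove this barrier without stronger assumptions.

Our second contribution is an estimator that attains $v_n$ with no logarithmic loss. It requires no knowledge of $\alpha$, $r$ or $\tau$, and it depends on $\beta$ only through $\min(\beta,1/2)$.

Our third contribution concerns testing for noise, as in Aït-Sahalia and Xiu (2019) and Bennedsen (2016). We show that the detection boundary is $\tau^2\asymp n^{-2H-\rho}$.

Section 2 gives the assumptions. Section 3 presents the estimator, its bandwidth, the lower bounds and the test. Section 4 concludes. All proofs are in the appendices.

## 2 Setup

Fix a compact interval $I\subset(-1/2,1/2)$ and constants $A\ge2$, $\beta>0$, $r\in[0,4]$ and $\theta\in(1,\infty]$. Let $X$ be a zero-mean Gaussian process with stationary increments and variogram $\gamma(h)=\mathbb E(X_{t+h}-X_t)^2$. We observe
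$$Z_i=X_{i/n}+u_i,\qquad i=1,\dots,n .$$
Our statistics use only increments, so an unknown constant may be added to the data. Write
$$H=\alpha+\tfrac12,\qquad s=2H+\beta,\qquad b=\min(\beta,\tfrac12),\qquad \Delta_xf(h)=f(h+x)-f(h).$$
The assumptions are as follows.

**(F)** For some $\alpha\in I$ and $c\in[1/A,A]$ we have $\gamma(h)=ch^{2H}+R(h)$, where, for $q=0,\dots,4$,
$$|\Delta_x^qR(h)|\le A\,(x/h)^{\min(r,q)}\,h^{s},\qquad 0<x\le h,\quad h+qx\le1 .$$

**(N)** The noise $u$ is a zero-mean stationary Gaussian sequence, independent of $X$, with variance $\tau^2\in[0,A]$. Its spectral density is at least $\tau^2/(2\pi A)$, and
$$|\mathrm{Cov}(u_0,u_m)|\le A\tau^2m^{-\theta},\qquad m\ge1 .$$

The value $\theta=\infty$ stands for white noise. In that case $m^{-\theta}$ is read as $0$ for all $m\ge1$, and the last term of (1.3) is omitted. We write $\mathcal P_n(\alpha,\tau)$ for the set of laws of $(Z_1,\dots,Z_n)$ allowed by (F) and (N). Note that $b/6\le\rho\le b$.

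**Remark 2.1.** Up to the value of $A$, assumption (F) with $r=0$ is just (1.1). For integer $r$ it holds if $|R^{(i)}(h)|\le Ch^{s-i}$ for $i\le r$. The powered exponential and Cauchy models satisfy it for every $r$ with $\beta=2H$, and the Matérn model does so with $\beta=2-2H$.

Table 1 illustrates the rates.

*Table 1. Minimax rates for $\alpha=0$ and $\beta=1$.*

| Smoothness | No noise | White noise, $\tau$ fixed | $\theta=5/4$, $\tau$ fixed |
|---|---|---|---|
| $r=0$ | $n^{-1/5}$ | $n^{-2/17}$ | $n^{-5/49}$ |
| $r=1$ | $n^{-1/3}$ | $n^{-2/11}$ | $n^{-5/31}$ |
| $r\ge3/2$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-5/22}$ |

### 2.1 Extension to conditionally Gaussian processes

Our basic risk bound also covers volatility modulated signals.

**(SV)** $X_t=X_0+\int_0^t\sigma\,dG$, where $G$ is Gaussian and satisfies (F). The process $\sigma$ takes values in $[1/A,A]$, and $\sigma$, $G$ and $u$ are independent. Moreover $|\sigma_t-\sigma_{t'}|\le A|t-t'|^\xi$ for some $\xi\in[\rho,1]$ with $\xi>1-H$.

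The integral is a Young integral.

## 3 Semiparametric estimation of the fractal index in the presence of noise

For integers $k,d\ge1$ with $22dk\le n$, put $N=n-11dk$ and
$$U_i=\frac1k\sum_{j=0}^{k-1}\big(Z_{i+dj}-2Z_{i+dj+4dk}+Z_{i+dj+8dk}\big).$$
Define
$$V_{k,d}=\frac1N\sum_{i=1}^NU_iU_{i+2dk},\qquad W_{k,d}=\frac1N\sum_{i=1}^NU_i^2,\qquad 
\hat S_{k,d}^2=\frac1{N^3}\sum_{|m|<N}\Big(\sum_{i=1}^{N-|m|}U_iU_{i+|m|}\Big)^2 .$$
The estimator with bandwidth $k$ is
$$\hat\alpha_k=\frac12\log_2\frac{V_{k,2}}{V_{k,1}}-\frac12 ,$$
where the ratio is first projected onto $[1,4]$.

Comparing a filter with its dilation is classical (Istas and Lang, 1997; Kent and Wood, 1997; Coeurjolly, 2001), as is pre-averaging (Jacod et al., 2009). Gaps between blocks are a familiar device against dependent noise (e.g., Li and Linton, 2022). In $V_{k,d}$, the blocks of the two factors are separated by gaps but interlaced. The gaps suppress the noise correlation, while the interlacing keeps the signal correlation positive for every $\alpha$.

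**Proposition 3.1.** *Suppose (N) holds, and either (F) or (SV). Let $1\le k\le n/44$ and $\ell=k/n$. Then*
$$\big(\mathbb E(\hat\alpha_k-\alpha)^2\big)^{1/2}\le C\Big(\ell^\rho+\frac{\tau^2}{n\,\ell^{2H+1/2}}+\frac{\tau^2}{n^\theta\ell^{2H+\theta}}\Big),$$
*with $C$ independent of $n$, $k$ and $\tau$. For $k\asymp n\ell_n$, the bound is of order $v_n$.*

**Remark 3.1.** Fixed lags do not suffice in general. With white noise of fixed variance, the difference of the empirical variograms at two fixed lags has a signal part of order $n^{-2H}$. Its noise part is asymptotically normal and of order $n^{-1/2}$. If $\alpha>-1/4$, the difference is therefore negative with probability tending to $1/2$. In this range the lag of the robust estimator of Bennedsen (2016) must also grow with $n$.

### 3.1 A data-driven bandwidth

We first need the order of magnitude of $\tau^2$. Let $Q_0=\min_{\alpha\in I}2^{2\alpha+1}$ and $\varepsilon_0=(Q_0-1)^3/72$, and fix an integer $D\ge4A/\varepsilon_0$. Set
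$$\hat\tau^2=\Big(W_{1,D}-\frac{W_{1,2D}}{\max\{W_{1,4D}/W_{1,2D},\,Q_0\}}\Big)_+ .$$
The error of $\hat\alpha_k$ is then gauged by
$$\hat e_k=\frac{\hat S_{k,1}+\hat S_{k,2}+\hat\tau^2k^{-\theta}}{|V_{k,1}|}+\Big(\frac kn\Big)^b .$$
Let $\hat k$ minimize $k^{b/25}\hat e_k$ over the powers of two $k\in\{1,2,4,\dots\}$ with $k\le n/44$. The factor $k^{b/25}$ is what avoids a logarithmic price for searching over many bandwidths.

**Theorem 3.1.** *With $v_n=v_n(\alpha,\tau)$ given by (1.2)–(1.3),*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\alpha\in I,\ \tau^2\le A}\ \sup_{P\in\mathcal P_n(\alpha,\tau)}P\big(|\hat\alpha_{\hat k}-\alpha|>Mv_n\big)=0 .$$

### 3.2 Optimality of the rate

The rate cannot be improved, even locally and even if $\tau$ is known.

**Theorem 3.2.** *Let $\alpha$ be interior to $I$, let $\tau_n^2\in[0,A]$ be any sequence, and put $v_n=v_n(\alpha,\tau_n)$. There is a constant $C$ with the following property. For each small $\varepsilon>0$ and all large $n$, there are laws*
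$$P_0\in\mathcal P_n(\alpha,\tau_n),\qquad P_1\in\mathcal P_n(\alpha-\varepsilon v_n,\tau_n)$$
*at total variation distance at most $C\varepsilon$. Hence, under one of them, any estimator errs by at least $\varepsilon v_n/2$ with probability at least $(1-C\varepsilon)/2$. If $\rho=1/2$, both signals have exactly the variogram of a scaled fBm on $[0,1]$.*

Since $v_n\log n\to0$, the rates at the two indices are asymptotically equal. Theorems 3.1 and 3.2 therefore show that $v_n$ is the minimax rate. The next statement is read off from (1.2)–(1.3).

**Corollary 3.1.** *(i) Without noise, the minimax rate is $n^{-1/2}$ if and only if $\beta\ge1/2$ and $r\ge2\alpha+3/2$.*

*(ii) With noise of fixed positive variance, it is $n^{-1/(4\alpha+4)}$ if and only if $\beta\ge1/2$, $r\ge2\alpha+3/2$ and $\theta\ge1+1/(4\alpha+2)$.*

The idea behind Theorem 3.2 is the following. On the unit interval, an fBm has about $t^{-1}$ independent components at scale $t$. We replace a fixed fraction of its energy at each scale by a process that has effectively only $t^{-2\rho}$ components. The frequencies can be chosen so that the variogram still satisfies (F). A change of index is then hidden in these few components at scales above $\ell_n$. At scales below $\ell_n$ it is hidden between the sampling times, in the fluctuations of the noise, or in its autocorrelation. These three possibilities give the three terms of (1.3).

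Limit theorems in this field are usually stated for a fixed process. The obstruction persists in that formulation.

**Proposition 3.2.** *Let $\tau=0$, let $\alpha$ be interior to $I$, and let $\tilde\alpha_n$ be any sequence of estimators.*

*(i) Suppose $\rho<b$, and let $a>\rho$. There is a single process satisfying (F), with index $\alpha'$ as close to $\alpha$ as desired, for which $n^a(\tilde\alpha_n-\alpha')$ is not tight.*

*(ii) If $\alpha>1/4$ and $a>1/(4\alpha+1)$, the same conclusion holds for a Gaussian process satisfying (A1)–(A4) of Bennedsen (2016). In particular, it holds for $a=1/2$.*

### 3.3 An optimal test for noise

Consider testing
$$H_0:\ \tau=0\qquad\text{against}\qquad H_1(M):\ \tau^2\ge Mn^{-2H-\rho}.$$
Under both hypotheses, the index and the variogram are unknown and subject only to (F). The noise is subject to (N). Define
$$\hat T_n=\frac{\hat\tau^2}{\hat S_{1,D}+\hat S_{1,2D}+\hat S_{1,4D}+n^{-b}W_{1,D}} .$$

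**Theorem 3.3.** *(i) We have $\lim_{t\to\infty}\limsup_n\sup_{H_0}P(\hat T_n>t)=0$. For every $t>0$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{H_1(M)}P(\hat T_n>t)=1 .$$

*(ii) There is a constant $C$ such that, for each small $\varepsilon>0$ and all large $n$, the two maximal error probabilities of any test of $H_0$ against $H_1(\varepsilon)$ add up to at least $1-C\varepsilon$. This holds even if the noise is white and $\alpha$ is a known interior point of $I$.*

**Remark 3.2.** Small white noise shifts the log-variogram slope at the shortest lags by an amount of order $\tau^2n^{2H}$. Thus noise becomes detectable exactly when the spurious roughness it creates exceeds the best possible accuracy $n^{-\rho}$.

## 4 Conclusion and open problems

We have found the minimax rate for the fractal index under noise of unknown size and unknown correlation structure, an estimator that attains it, and the detection boundary for the noise. The familiar rates depend both on the smoothness of the variogram away from zero and on a rate of decay of the noise correlations.

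Our results concern rates. The constants $D$ and $b/25$ were chosen to make the proofs simple, we have not computed critical values for the test, and we report no finite sample study. Sharp constants, adaptation to $\theta$ and to $\beta<1/2$, and noise that depends on the signal remain open.

## Appendix A. Proofs

Constants $C$ may change from line to line. In Section A.1 they depend only on $I,A,\beta,r,\theta$, and under (SV) also on $\alpha$ and $\xi$. Throughout, $d\in\{1,2,D,2D,4D\}$ and $\ell=k/n$.

### A.1 Proofs related to the estimator and the test

For matrices, $\|\cdot\|$ is the Frobenius norm. We use two facts about covariance matrices. First, $0\le\Gamma\le\Gamma'$ implies $\|\Gamma\|\le\|\Gamma'\|$. Second, if $\Gamma_1,\Gamma_2,\dots$ are the diagonal blocks of a partition of $\Gamma$, then
$$\|\Gamma\|\le\sum_j\|\Gamma_j\| . \tag{A.1}$$
This is Minkowski's inequality, because $\sqrt2\|\Gamma\|$ is the standard deviation of the squared length of an $N(0,\Gamma)$ vector.

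Let $\Gamma$ be the covariance matrix of $(U_1,\dots,U_N)$, and set $S_{k,d}=\|\Gamma\|/N$.

**Lemma A.1.** *Suppose (F) and (N) hold.*

*(i) There is $\mu_k\asymp\ell^{2H}$, not depending on $d$, such that*
$$|\mathbb EV_{k,d}-d^{2H}\mu_k|\le C(\ell^s+\tau^2k^{-\theta}).$$

*(ii) $C^{-1}\tau^2(nk)^{-1/2}\le S_{k,d}\le C\big(\ell^{2H+\rho}+\tau^2(nk)^{-1/2}\big)$.*

*(iii) The variances of $V_{k,d}$ and $W_{k,d}$ are at most $8S_{k,d}^2$. For $w\ge1$,*
$$P\big(S_{k,d}/w\le\hat S_{k,d}\le wS_{k,d}\big)\ge1-Cw^{-1/2}.$$

*Proof.* Put $x=4d\ell$. The signal part of $(U_i)$ has autocovariance
$$a(m)=-\frac1{2k^2}\sum_{j,j'=0}^{k-1}\Delta_x^4\gamma\Big(\frac{m+d(j-j')}n-2x\Big). \tag{A.2}$$
For the lags that we use, all arguments of $\gamma$ are differences of observation times, and so lie in $[-1,1]$.

(i) Observations entering $U_i$ and $U_{i+2dk}$ are more than $k$ steps apart. Hence the noise contributes at most $16A\tau^2k^{-\theta}$ in absolute value. The remainder $R$ contributes $O(\ell^s)$ to $a(2dk)$.

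For the leading term, put $y=\frac12+\frac{j-j'}{4k}\in[\frac14,\frac34]$ and pair $(j,j')$ with $(j',j)$. The term $c|h|^{2H}$ then contributes $cx^{2H}$ times the average of $\frac14\{\Psi_{2H}(y)+\Psi_{2H}(1-y)\}$, where
$$\Psi_p(y)=-2y^p+3(y+1)^p-(y+2)^p .$$
This contribution has the form $d^{2H}\mu_k$.

As a function of $p$, the sum $\Psi_p(y)+\Psi_p(1-y)$ is an exponential sum whose coefficients, ordered by base, change sign twice. By Descartes' rule it has at most two real zeros. It vanishes at $p=0$ and $p=2$, and equals $2$ at $p=1$. It is therefore positive on $(0,2)$. Compactness gives $\mu_k\asymp\ell^{2H}$.

(ii) Write $\Gamma=\Gamma^X+\Gamma^u$. Since $\theta>1$, the spectral density of $u$ lies between two constant multiples of $\tau^2$. So $\|\Gamma^u\|$ has the same order as for white noise. For white noise the entries of $\Gamma^u$ are $O(\tau^2/k)$ and vanish beyond lag $9dk$. They are at least $3\tau^2/k$ at the lags $dj$ with $0\le j\le k/2$. Thus $\|\Gamma^u\|/N\asymp\tau^2(nk)^{-1/2}$.

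It remains to bound $\Gamma^X$. Apply (F) in (A.2), with $q=0$ for $|m|<14dk$ and $q=4$ otherwise. This gives
$$|a(m)|\le C\ell^{2H}\big\{(1+|m|/k)^{-2}+\ell^\beta(1+|m|/k)^{s-r}\big\}.$$
Let $K=\ell^{-2\rho}$ and $L=\min(\lceil kK\rceil,N)$. Since $\rho\le1/2$, we have $L\asymp kK$. Using (A.1) with at most $2N/L$ blocks of length at most $L$,
$$\frac{\|\Gamma^X\|^2}{N^2}\le\frac4L\sum_{|m|<L}a(m)^2\le C\ell^{4H}\big(K^{-1}+\ell^{2\beta}K^{2(s-r)_+}\big)\le C\ell^{4H+2\rho}.$$
The last step uses $\rho\{1+2(s-r)_+\}\le\beta$.

(iii) Let $\Gamma'$ be the covariance matrix of $(U_1,\dots,U_{N+2dk})$. By Isserlis' formula and Cauchy–Schwarz, both variances are at most $2\|\Gamma'\|^2/N^2$. By (A.1), $\|\Gamma'\|\le2\|\Gamma\|$.

By Parseval's identity,
$$N^3\hat S_{k,d}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{j=1}^NU_je^{\mathrm ij\lambda}\Big|^4d\lambda .$$
A zero-mean complex Gaussian variable $Y$ satisfies $(\mathbb E|Y|^2)^2\le\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. So $N^3\mathbb E\hat S^2_{k,d}$ lies between $B$ and $3B$, where
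$$B=\sum_{|m|<N}(N-|m|)^2\,\mathrm{Cov}(U_1,U_{1+|m|})^2 .$$
Clearly $B\le N\|\Gamma\|^2$. If $\Gamma''$ is the leading block of $\Gamma$ of size $\lceil N/2\rceil$, then (A.1) gives $B\ge\frac N2\|\Gamma''\|^2\ge\frac N8\|\Gamma\|^2$. Hence $\mathbb E\hat S^2_{k,d}\asymp S_{k,d}^2$, and Markov's inequality controls the upper tail.

For the lower tail we use the inequality of Carbery and Wright (2001). It states that a nonzero polynomial $Y$ of degree at most four in Gaussian variables satisfies
$$P\big(|Y|\le\epsilon(\mathbb EY^2)^{1/2}\big)\le C\epsilon^{1/4},$$
with an absolute constant $C$. Apply it to $Y=\hat S^2_{k,d}$. ∎

For any $\mu>0$ we have the deterministic bound
$$|\hat\alpha_k-\alpha|\le\frac C\mu\max_{d=1,2}|V_{k,d}-d^{2H}\mu| . \tag{A.3}$$
If the maximum exceeds $\mu/2$, this holds because $|\hat\alpha_k-\alpha|\le1$. Otherwise $V_{k,1}\ge\mu/2$, and it follows from the Lipschitz property of the projected logarithm.

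*Proof of Proposition 3.1.* Under (F), combine Lemma A.1 with (A.3) for $\mu=\mu_k$.

Under (SV), condition on $\sigma$, so that the data are Gaussian. The Young–Loève estimate, applied to $G$ as an $H$-Hölder curve in $L^2$, gives
$$\|X_t-X_{t'}-\sigma_{t'}(G_t-G_{t'})\|_{L^2}\le C|t-t'|^{H+\xi}.$$
The signal part of $U_i$ is thus $\sigma_{i/n}U_i^G+O_{L^2}(\ell^{H+\xi})$, where $U_i^G$ is the same filter applied to $G$.

Its covariance matrix is at most twice the sum of the covariance matrices of these two terms. The first has norm $O(N\ell^{2H+\rho})$, by Lemma A.1 and the boundedness of $\sigma$. The norm of the second is bounded by its trace, which is $O(N\ell^{2H+2\xi})$. The bound $\mathrm{Var}(V_{k,d})\le2\|\Gamma'\|^2/N^2$ does not use stationarity, so the conditional variance obeys the same estimate as before. Finally,
$$\mathbb E[V_{k,d}\mid\sigma]=d^{2H}\mu_k\int_0^1\sigma_t^2dt+O(\ell^{2H+\rho}+\tau^2k^{-\theta}).$$
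Apply (A.3) with $\mu=\mu_k\int_0^1\sigma_t^2dt$. ∎

**Lemma A.2.** *Suppose (F) and (N) hold. For a suitable $C$, put*
$$E_n=\max_{d\in\{D,2D,4D\}}|W_{1,d}-\mathbb EW_{1,d}|+Cn^{-s}.$$
*Then*
$$3\varepsilon_0\tau^2-4E_n\le\hat\tau^2\le9\tau^2+4E_n,\qquad \|E_n\|_{L^2}\le C(n^{-2H-\rho}+\tau^2n^{-1/2}).$$

*Proof.* The last bound follows from Lemma A.1. For the others, note that $\hat\tau^2$ is the positive part of $\Phi(W_{1,D},W_{1,2D},W_{1,4D})$, where
$$\Phi(w_1,w_2,w_3)=\max\{w_1-w_2^2/w_3,\ w_1-w_2/Q_0\}.$$
The first branch is active only when $w_2<w_3$. So $\Phi$ is 4-Lipschitz on $(0,\infty)^3$ for the maximum norm.

Put $Q=2^{2H}$, $x=c(4-Q)(4D/n)^{2H}$ and $y=6\tau^2$. By (F) and (N), the three statistics differ from
$$w^*=(x+y,\ Qx+y,\ Q^2x+y)$$
by at most $E_n+3A\tau^2/D$.

Both branches of $\Phi(w^*)$ are at most $y$. If $x\le y(Q_0-1)/24$, the second is at least
$$y(Q_0-1)/4-3x\ge y(Q_0-1)/8\ge\varepsilon_0y .$$
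Otherwise the first, which equals $xy(Q-1)^2/(Q^2x+y)$, is at least $\varepsilon_0y$. Thus $6\varepsilon_0\tau^2\le\Phi(w^*)\le6\tau^2$. Since $12A/D\le3\varepsilon_0\le3$, the claim follows. ∎

*Proof of Theorem 3.1.* Put $\zeta=b/25$. Uniformly in the parameters, $\ell_n\le Cn^{-1/4}$, and hence $v_n\le Cn^{-b/24}$. Let $k_*$ be the power of two with $k_*\le n\ell_n<2k_*$. It is an admissible bandwidth for large $n$. Define
$$e_k=\frac{S_{k,1}+S_{k,2}+\tau^2k^{-\theta}}{\mu_k}+\ell^b .$$
If $k_*>1$, then $\ell_n$ equals one of the two noise terms in (1.3). Lemma A.1 therefore gives
$$e_{k_*}\le Cv_n,\qquad e_k\ge C^{-1}v_n(k_*/k)^{1/2}\quad\text{for }k<k_* . \tag{A.4}$$

Fix $M\ge1$ and let $w_k=M(1+|\log_2(k/k_*)|)^4$. Summing over powers of two, $\sum_kw_k^{-1/2}\le CM^{-1/2}$. By Lemmas A.1 and A.2, for large $n$ the following hold with probability at least $1-CM^{-1/2}$, simultaneously for all admissible $k$ and $d=1,2$:
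$$|V_{k,d}-d^{2H}\mu_k|\le Cw_ke_k\mu_k,\qquad S_{k,d}/w_k\le\hat S_{k,d}\le w_kS_{k,d},$$
$$\varepsilon_0\tau^2-4Mn^{-2H-\rho}\le\hat\tau^2\le10\tau^2+4Mn^{-2H-\rho}.$$
We work on this event.

For large $n$ we have $V_{k_*,1}\ge\mu_{k_*}/2$. Since $n^{-\rho}\le v_n$, it follows that $\hat e_{k_*}\le CMv_n$. By the definition of $\hat k$,
$$\hat e_{\hat k}\le CMv_n(k_*/\hat k)^\zeta\le CMn^{b/25-b/24}. \tag{A.5}$$
For every $k$, the bounds defining the event give
$$e_k\le Cw_k\hat e_k\big(1+|V_{k,1}|/\mu_k\big)+\frac{CMv_n}k\le Cw_k\hat e_k(1+w_ke_k)+\frac{CMv_n}k .$$
By (A.5), $Cw_{\hat k}^2\hat e_{\hat k}\le1/2$ for large $n$. So at $k=\hat k$ the term containing $e_k$ on the right can be absorbed into the left. Using $1/k\le(k_*/k)^\zeta$, we obtain
$$e_{\hat k}\le CMw_{\hat k}v_n(k_*/\hat k)^\zeta . \tag{A.6}$$

As $\zeta<1/2$, (A.4) and (A.6) bound $k_*/\hat k$ by a constant depending on $M$ but not on $n$. Finally, (A.3) and (A.6) give
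$$|\hat\alpha_{\hat k}-\alpha|\le Cw_{\hat k}e_{\hat k}\le CMw_{\hat k}^2(k_*/\hat k)^\zeta v_n\le C(M)\,v_n .$$
The last step holds because $z^\zeta(1+|\log_2z|)^8$ is bounded on bounded subsets of $(0,\infty)$. Since $M$ was arbitrary, the theorem follows. ∎

*Proof of Theorem 3.3(i).* All $O_P$ bounds below are uniform. Under $H_0$, Lemma A.2 gives $\hat\tau^2\le4E_n$. By Lemma A.1,
$$E_n=O_P(1)\,\big(\hat S_{1,D}+\hat S_{1,2D}+\hat S_{1,4D}\big)+Cn^{-s}.$$
Also $W_{1,D}\ge C^{-1}n^{-2H}$ with probability tending to one. Hence $\hat T_n=O_P(1)$.

Under $H_1(M)$, both $E_n$ and the denominator of $\hat T_n$ are
$$O_P(n^{-2H-\rho}+\tau^2n^{-b})=\tau^2\,O_P(M^{-1}+n^{-b}).$$
The bound $\hat\tau^2\ge3\varepsilon_0\tau^2-4E_n$ completes the proof. ∎

### A.2 Proofs related to the lower bounds

Fix $\alpha$, and with it $H$, $s$ and $\rho$. Constants may now depend on $\alpha$. We need measures on the circle that have few atoms and small Fourier coefficients. The following lemma is proved in Appendix B.

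**Lemma A.3.** *There is an absolute constant $C$ such that, for every integer $K\ge1$, some symmetric probability measure $\nu$ on $\mathbb R/2\pi\mathbb Z$ is supported on at most $CK$ points and has coefficients $\hat\nu(m)=\int e^{\mathrm imz}\nu(dz)$ satisfying*
$$\hat\nu(m)=0\quad(0<|m|\le K),\qquad|\hat\nu(m)|\le CK^{-1/2}\sqrt{\log(|m|/K)}\quad(|m|>K).$$

**A family of variograms.** Let $t_j=2^{-j}$ and $K_j=\lceil8t_j^{-2\rho}\rceil$ for $j\ge0$. Let $\nu_j$ be the measure of Lemma A.3 for $K_j$, and put
$$T_jg(y)=\sum_{m\in\mathbb Z}\hat\nu_j(m)g(y-m).$$
Fourier transforms of functions are normalized by $g(y)=\int e^{\mathrm izy}\hat g(z)dz$.

Let $\mathcal C$ be the Banach space of even $C^8$ functions that vanish outside $[-2,2]$, with the $C^8$ norm $\|\cdot\|$. For $g\in\mathcal C$ we have $|\hat g(z)|\le C\|g\|(1+|z|)^{-8}$.

Fix an even $C^4$ function $\phi$ that vanishes outside $[-2,2]$ and has $\hat\phi(z)\asymp(1+|z|)^{-6}$. To obtain one, take the function with transform $(1+z^2)^{-3}$ and multiply it by the convolution square of a smooth even bump supported in $[-1,1]$.

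We distinguish two cases.

- *Case I:* either $\rho=1/2$, or $\rho<1/2$ and $s>r$.
- *Case II:* $\rho<1/2$ and $s\le r$, so that $\rho=\beta$.

For a small constant $\eta>0$, consider parameters
$$\omega=(H',c,(g_j)_{j\ge0}),\qquad H'\in[H/2,H],\quad c\in[1/2,2],\quad g_j\in\mathcal C,\quad\sup_j\|g_j\|\le\eta^2 .$$
In Case I, put $\phi_j=\eta\phi+g_j$ and
$$\gamma^{\rm c}_\omega(h)=c|h|^{2H'}-\sum_jt_j^{2H}\{\phi_j(0)-\phi_j(h/t_j)\},\qquad
\gamma^{\rm a}_\omega(h)=\sum_jt_j^{2H}\{\phi_j(0)-T_j\phi_j(h/t_j)\}.$$
In Case II, define $\gamma_\omega^{\rm c}$ in the same way with $\phi_j=g_j$, and put $\gamma^{\rm a}_\omega=0$.

**Lemma A.4.** *If $\eta$ is small enough, the following hold.*

*(i) Both $\gamma^{\rm c}_\omega$ and $\gamma^{\rm a}_\omega$ are variograms of Gaussian processes with stationary increments. The first has a positive spectral density.*

*(ii) In Case I, $\gamma_\omega=\gamma^{\rm c}_\omega+\gamma^{\rm a}_\omega$ satisfies the bounds of (F) with index $H'-1/2$. If $\rho=1/2$, then $\gamma_\omega(h)=c|h|^{2H'}$ on $[-1,1]$.*

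*(iii) Consider the processes with variograms $\gamma^{\rm a}_\omega$ and $\gamma^{\rm a}_{\tilde\omega}$, started at zero and sampled at any finite set of times. Their Kullback–Leibler divergence is at most $C_\eta\sum_jK_j\|g_j-\tilde g_j\|^2$.*

*Proof.* (i) We have $|h|^{2H'}=\kappa_{H'}\int(1-\cos\lambda h)|\lambda|^{-2H'-1}d\lambda$, with $\kappa_{H'}$ bounded away from zero on $[H/2,H]$. The spectral density of $\gamma_\omega^{\rm c}$ is therefore
$$c\kappa_{H'}|\lambda|^{-2H'-1}-\sum_jt_j^{2H+1}\hat\phi_j(t_j\lambda).$$
The sum is at most $C\eta(1+|\lambda|)^{-2H-1}$ in absolute value. Since $H'\le H$, the density is positive for small $\eta$.

In Case I, we have $\frac12\eta\hat\phi\le\hat\phi_j\le2\eta\hat\phi$ for small $\eta$. Let $\Lambda_j\subset\mathbb R$ be the $2\pi$-periodic extension of the support of $\nu_j$. Poisson summation gives
$$T_j\phi_j(y)=2\pi\sum_{z\in\Lambda_j}\nu_j(\{z\})\hat\phi_j(z)\cos zy,$$
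and $T_j\phi_j(0)=\phi_j(0)$ because $K_j\ge8$. Hence $\gamma_\omega^{\rm a}$ is the variogram of
$$\sum_j\sum_{z\in\Lambda_j}\big\{\xi_{j,z}\cos(zt/t_j)+\xi'_{j,z}\sin(zt/t_j)\big\}. \tag{A.7}$$
Here the coefficients are independent zero-mean Gaussian variables with the summable variances $\pi t_j^{2H}\nu_j(\{z\})\hat\phi_j(z)$.

(ii) The remainder of $\gamma_\omega$ is
$$R(h)=-\sum_jt_j^{2H}F_j(h/t_j),\qquad F_j=T_j\phi_j-\phi_j .$$
The function $F_j$ vanishes for $|y|\le K_j-1$. If $\rho=1/2$, it follows that $R=0$ on $[-1,1]$.

Otherwise put $e=(s-r)/2>0$. Lemma A.3 gives
$$|F_j^{(i)}(y)|\le C\eta K_j^{-1/2}(|y|/K_j)^e\,\mathbf 1\{|y|\ge K_j/2\},\qquad i\le4 . \tag{A.8}$$
Let $h_j=K_jt_j\asymp t_j^{1-2\rho}$ and $r_q=\min(r,q)$. Since $\rho\{1+2(s-r)\}=\beta$ and $t_j\le h_j$,
$$t_j^{2H}K_j^{-1/2}\asymp t_j^{\,r}h_j^{s-r}\le t_j^{\,r_q}h_j^{s-r_q}. \tag{A.9}$$
The difference $\Delta_x^qR(h)$ involves only points of $[h,5h]$. In the $j$th term, differencing gains a factor $C\min(1,x/t_j)^q\le C(x/t_j)^{r_q}$. Thus
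$$|\Delta_x^qR(h)|\le C\eta\,x^{r_q}h^e\sum_{j:\,h_j\le10h}h_j^{s-r_q-e}\le C\eta\,x^{r_q}h^{s-r_q},$$
because the sum is comparable to a geometric series. As $h^s\le h^{2H'+\beta}$ for $h\le1$, this is (F) once $C\eta\le A$.

(iii) The two processes are the same function of the coefficients in (A.7). The ratio of the two variances of a coefficient lies in $[1/4,4]$. It differs from one by at most $C\eta^{-1}\|g_j-\tilde g_j\|(1+|z|)^{-2}$. So the divergence is at most
$$C\eta^{-2}\sum_j\|g_j-\tilde g_j\|^2\sum_{z\in\Lambda_j}(1+|z|)^{-4}.$$
The inner sum is $O(K_j)$, since each period contains $O(K_j)$ points of $\Lambda_j$. ∎

We now fix $\eta$. The signal with variogram $\gamma_\omega=\gamma_\omega^{\rm c}+\gamma_\omega^{\rm a}$ is a sum of two independent processes. We call them its continuous and atomic parts, after their spectra.

**Changing the index.** Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\psi(y)=\chi(y)-\chi(2y)$. Given $\omega$, an integer $J\ge0$ and a small $\delta>0$, define
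$$\tilde\omega=\big(H'-\delta,\ ct_J^{2\delta},\ (g_j+f_j)_j\big),$$
where
$$f_j(y)=c\,t_j^{2H'-2H}|y|^{2H'}\psi(y)\big\{1-(2^{J-j}|y|)^{-2\delta}\big\}\,\mathbf 1\{j\le J\}.$$
Each $f_j$ is supported in $\{1/2\le|y|\le2\}$, and
$$\|f_j\|\le C\delta(1+J-j)\,t_J^{2H'-2H},\qquad\sum_jK_j\|f_j\|^2\le C\delta^2t_J^{4H'-4H-2\rho}. \tag{A.10}$$
For $|h|\le1$ we have $\sum_{j\le J}\psi(h/t_j)=1-\chi(2h/t_J)$. Therefore, on $[-1,1]$,
$$\gamma^{\rm c}_{\tilde\omega}(h)-\gamma^{\rm c}_\omega(h)=p(h):=c|h|^{2H'}\big\{(|h|/t_J)^{-2\delta}-1\big\}\chi(2h/t_J). \tag{A.11}$$
The function $p$ vanishes at zero and for $|h|\ge t_J$. It satisfies $|p|\le C\delta t_J^{2H'}$.

**Reduction to increments.** Adding an independent $N(0,L^2)$ level to $X$ does not affect (F). As $L\to\infty$, the total variation distance between two laws of the data tends to the distance between the laws of their increments. Indeed, given the increments, $Z_1$ is Gaussian with variance at least $L^2$ under both laws, while the differences of its conditional means and variances do not depend on $L$. It therefore suffices to compare increments.

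*Proof of Theorem 3.2.* Write $\tau=\tau_n$. Take $\omega=(H,1,0)$, choose $J$ with $t_J\le\ell_n<2t_J$, and let $\delta=\varepsilon v_n$. Since $\delta J\to0$, the parameter $\tilde\omega$ is admissible for large $n$. The signals under $P_0$ and $P_1$ have variograms $\gamma_\omega$ and $\gamma_{\tilde\omega}$.

In Case I, both satisfy (F) by Lemma A.4(ii). By Lemma A.4(iii), (A.10) and Pinsker's inequality, their atomic parts are at total variation distance at most $C\varepsilon$.

In Case II there are no atomic parts, and $\gamma_\omega(h)=|h|^{2H}$. The remainder of $\gamma_{\tilde\omega}$ is $R(h)=\sum_jt_j^{2H}f_j(h/t_j)$, where
$$\|f_j\|\le C\varepsilon t_J^\beta(1+J-j)\le C\varepsilon t_j^\beta .$$
Only the terms with $t_j\asymp h$ contribute to $\Delta_x^qR(h)$. So $|\Delta_x^qR(h)|\le C\varepsilon(x/h)^qh^s$, and (F) holds for small $\varepsilon$.

In both cases it remains to compare the sums of the continuous part and the noise. Under $P_0$, let the noise be white with variance $\tau^2$. There are three possibilities, according to which term attains the maximum in (1.3).

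(a) *$\ell_n=1/n$.* Use the same noise under $P_1$. The function $p$ vanishes at all multiples of $1/n$. By (A.11), the increments have the same law.

(b) *$\ell_n^{2H+\rho+1/2}=\tau^2/n$.* Again use the same noise, and start the continuous parts at zero. The two covariance matrices satisfy $\Sigma_0,\Sigma_1\ge\tau^2\mathrm{Id}$, and
$$(\Sigma_1-\Sigma_0)_{ij}=\tfrac12\{p(i/n)+p(j/n)-p((i-j)/n)\}.$$
Hence $\|\Sigma_1-\Sigma_0\|^2\le Cn\cdot nt_J\cdot\delta^2t_J^{4H}$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\frac{\|\Sigma_1-\Sigma_0\|^2}{2\tau^4}\le C\varepsilon^2\,\frac{n^2\ell_n^{4H+2\rho+1}}{\tau^4}=C\varepsilon^2 .$$

(c) *$\ell_n^{2H+\rho}=\tau^2(n\ell_n)^{-\theta}$.* Under $P_1$, give the noise the autocovariance
$$\tau^2\mathbf 1\{m=0\}+\tfrac12p(m/n).$$
The second term vanishes unless $1\le|m|\le n\ell_n$. In that range it is at most $C\varepsilon\ell_n^{2H+\rho}\le C\varepsilon\tau^2|m|^{-\theta}$ in absolute value. Since $\theta>1$, the spectral density is at least $(1-C\varepsilon)\tau^2/(2\pi)$. So for small $\varepsilon$ this is a valid autocovariance satisfying (N). The noise variogram changes by $-p(m/n)$, which cancels (A.11). The increments again have the same law.

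Adding the distances for the independent components gives the bound $C\varepsilon$. The statement about estimators is the usual two-point argument. The statement about fBm is part of Lemma A.4(ii). ∎

**Remark A.1.** Atoms in the spectrum are not essential. Replacing each $\nu_j$ by its Fejér mean of order $L'$ preserves the bounds on its coefficients and gives the signals spectral densities. For fixed $n$, the laws of the data converge in total variation as $L'\to\infty$, because their covariance matrices converge to nonsingular limits. So Theorem 3.2 also holds among processes with spectral densities.

*Proof of Theorem 3.3(ii).* Under the null, take $\omega=(H,1,0)$ and no noise. Under the alternative, take white noise with $\tau^2=\varepsilon n^{-2H-\rho}$. Choose $J$ with $t_J\le1/(2n)<2t_J$. Let $\tilde\omega$ agree with $\omega$, except that
$$\tilde g_J=2\tau^2t_J^{-2H}\chi .$$
Then $\|\tilde g_J\|\le C\varepsilon t_J^\rho$, and
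$$\gamma^{\rm c}_{\tilde\omega}(h)-\gamma^{\rm c}_\omega(h)=-2\tau^2\{1-\chi(h/t_J)\}. \tag{A.12}$$
At every nonzero multiple of $1/n$ this equals $-2\tau^2$, which cancels the variogram of the noise.

In Case I, (F) holds by Lemma A.4, and the atomic parts have divergence at most $CK_J\|\tilde g_J\|^2\le C\varepsilon^2$.

In Case II, the increments have identical laws, and (A.12) is the remainder of $\gamma_{\tilde\omega}$. It vanishes for $h\le t_J$ and is bounded by $C\varepsilon t_J^s$. Its differences of order $q\ge1$ vanish unless $h\asymp t_J$, and are then at most $C\varepsilon(x/h)^qh^s$. So (F) holds for small $\varepsilon$.

In both cases the total variation distance is at most $C\varepsilon$. ∎

*Proof of Proposition 3.2.* (i) Since $\rho<b$, we are in Case I. Choose $a'$ and a small $\epsilon>0$ with $\rho+2\epsilon<a'<a$. Let $\Omega$ be the set of parameters with
$$H-\epsilon<H'<H,\qquad\tfrac12<c<1,\qquad\sup_j\|g_j\|<\eta^2 .$$
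This is an open subset of the Banach space $\mathbb R^2\times\ell^\infty(\mathcal C)$, and hence a Baire space.

Let $P^n_\omega$ be the law of the noiseless data when $X$ has variogram $\gamma_\omega$ and $X_0=0$. Its covariance matrix is continuous in $\omega$, and is nonsingular by Lemma A.4(i). So $P_\omega^n$ is continuous in total variation. By Fatou's lemma, the sets
$$\Omega_M=\Big\{\omega\in\Omega:\ P^n_\omega\big(n^a|\tilde\alpha_n-(H'-\tfrac12)|>M\big)\le\tfrac14\text{ for all }n\Big\},\qquad M\in\mathbb N,$$
are closed in $\Omega$.

Suppose the claim fails. Then these sets cover $\Omega$, so some $\Omega_M$ has an interior point $\omega$. Perturb $\omega$ as above, with $t_J\le1/n<2t_J$ and $\delta=n^{-a'}$, and call the result $\tilde\omega_n$. By (A.10), $\tilde\omega_n\to\omega$, so $\tilde\omega_n\in\Omega_M$ for large $n$.

The two indices eventually differ by more than $2Mn^{-a}$. Hence $P^n_\omega$ and $P^n_{\tilde\omega_n}$ are at total variation distance at least $1/2$. On the other hand, their continuous parts have the same law on the grid, by (A.11). Their atomic parts have divergence $O(n^{2\rho+4\epsilon-2a'})\to0$. This is a contradiction.

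(ii) Apply (i) with $r=2$ and $\beta=1$. Then $\rho=1/(4\alpha+1)<1/2$. We check the assumptions of Bennedsen (2016) for each $\gamma_\omega$ with $\omega\in\Omega$.

By (A.8) and (A.9), the series for $R$ may be differentiated twice term by term on $(0,\infty)$, and
$$|R^{(i)}(h)|\le Ch^{2H+1-i},\qquad i\le2 .$$
Thus $L(h)=h^{-2H'}\gamma_\omega(h)$ is continuously differentiable, tends to $c$ at zero, and has a bounded derivative on $(0,1]$. This gives (A1) and (A4). The function $L_2(h)=h^{2-2H'}\gamma''_\omega(h)$ is continuous and tends to $2H'(2H'-1)c>0$ at zero. This gives (A2) and (A3). ∎

## Appendix B. Sparse measures with small Fourier coefficients

We prove Lemma A.3 by repeated partial colouring. The method goes back to Spencer (1985), and its use to thin out a weighted sum is standard (e.g., Reis and Rothvoss, 2020). We need the following result of Lovett and Meka (2015).

*Let $y_1,\dots,y_p\in\mathbb R^{N'}$ and $c_1,\dots,c_p\ge0$ satisfy $\sum_le^{-c_l^2/16}\le N'/16$. Then there is $x\in[-1,1]^{N'}$ such that $|\langle x,y_l\rangle|\le c_l\|y_l\|_2$ for all $l$, and at least $N'/2$ coordinates of $x$ equal $\pm1$.*

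They state it with coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

*Proof of Lemma A.3.* Let $m_0=\lceil Ke^K\rceil$. For $|m|>m_0$, the required bound holds for every probability measure. Start from the uniform measure on $m_0+1$ equally spaced points. Its coefficients vanish for $0<|m|\le m_0$.

Suppose that the current measure has $N\ge192K$ atoms $z_i$, with weights $w_i$. Let $\mathcal S=\{i:w_i\le2/N\}$. Then $|\mathcal S|\ge N/2$ and $\sum_{i\in\mathcal S}w_i^2\le2/N$. Put $L=\lfloor N/192\rfloor\ge K$.

For $0\le m\le m_0$, consider the two vectors
$$(w_i\cos mz_i)_{i\in\mathcal S},\qquad(w_i\sin mz_i)_{i\in\mathcal S}.$$
Give them the threshold $0$ if $m\le L$, and $\sqrt{32\log(m/L)}$ otherwise. The hypothesis of the partial colouring result holds, since
$$2(L+1)+2\sum_{m>L}(L/m)^2\le6L\le|\mathcal S|/16 .$$

Take the resulting vector $x$. After changing its sign if necessary, at least $N/8$ of its coordinates equal $-1$. Replace $w_i$ by $w_i(1+x_i)$ for $i\in\mathcal S$. The constraint for $m=0$ shows that we again have a probability measure, now with at most $7N/8$ atoms. Its coefficients are unchanged for $0\le m\le K$. For $K<m\le m_0$, they change by at most $CN^{-1/2}\sqrt{\log(m/K)}$.

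Repeat until fewer than $192K$ atoms remain. The successive values of $N$ decrease geometrically and are at least $192K$. So the changes in the $m$th coefficient add up to at most $CK^{-1/2}\sqrt{\log(m/K)}$.

Finally, average the measure with its reflection. This replaces each coefficient by its real part and at most doubles the number of atoms. ∎
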